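\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Probabilistic state transfer with finite look-ahead for
generic linear systems with packet dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study exact state transfer for a linear system with $n$ states and $m\le n$
inputs. Input packets arrive independently with probability $p$, and a lost
input is replaced by zero. Rank tests on the controllability Gramian allow the
input to depend on all future dropouts. We ask what a controller can achieve if
it sees only $h$ steps ahead. Our main results hold for almost every system and
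for an explicit class with well separated eigenvalues. If $m$ divides $n$, we
find the optimal probability of transfer for every $h$ and every horizon, and
give a linear feedback law that attains it. If $h=0$, we find this probability
for every $m$. In the remaining cases we give bounds that determine the
exponential rate of the mean transfer time. For one input and almost every
initial state, the least mean time to reach the origin is $(p^{-n}-1)/(1-p)$
without look-ahead, against $n/p$ with full knowledge. It remains exponential
in $n$ when $h/n$ tends to a limit below $1/p$. We also give a dual result for
observers, and an example in which look-ahead changes the best choice of
actuators.
\end{abstract}

\section{Introduction}
When control inputs are sent over an unreliable network, some of them never
reach the plant. A standard model is
\begin{equation}\label{sys}
x(t+1)=Ax(t)+\sigma(t)Bu(t),
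\end{equation}
where $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$ and
$1\le m\le n$. The variables $\sigma(t)$ are independent. Each equals $1$ (an
\emph{arrival}) with probability $p\in(0,1)$ and $0$ (a \emph{dropout}) with
probability $q=1-p$. The actuator does not store inputs. See \cite{schenato}
for background on such models.

Jungers, Kundu and Heemels \cite{jkh} showed that controllability of
\eqref{sys} is decidable when $\sigma$ is constrained by an automaton. Dilip
\cite{dilip} considered the Bernoulli model and studied the probability that
the controllability Gramian is nonsingular. For one input, the formula given
there is
\begin{equation}\label{binom}
\sum_{i=n}^{T}\binom Ti p^iq^{T-i}.
\end{equation}
In both papers the input may depend on the whole signal $\sigma$. Thus
\eqref{binom} is the probability that a suitable input exists, and computing
its first value may require knowledge of all later dropouts. This raises the
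question of the present article: \emph{with what probability can the transfer
be carried out if the dropouts are unknown, or are known only $h$ steps in
advance?}

Look-ahead was studied for switching delays in \cite{jdd}, where the transfer
must succeed for every switching signal. The closest work on random dropouts
that we know is that of Ramnarayan, Ranade and Sahai \cite{rrs}. They showed
that advance knowledge of arrivals can change the critical dropout probability
for stabilization of a vector system, although it does not change the one for
estimation. We are not aware of an earlier determination of the optimal
probability of exact transfer with limited look-ahead.

For a generic single input system, the answer has a simple form. It is the
probability that $\sigma$ contains $n$ arrivals $t_1<\dots<t_n<T$ such that
every dropout between $t_1$ and $t_n$ is already visible at time $t_1$. For
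large $h$, this is \eqref{binom}. For $h=0$, it is the probability of $n$
arrivals in a row. It is elementary that deadbeat feedback succeeds on such a
run. The main work is to prove that no controller does better, even if it is
nonlinear, time varying or randomized, and even if it prepares for several
dropout patterns at once. Such preparation can help when $m$ does not divide
$n$, and for $h=0$ we compute exactly how much.

Section II defines the problem and proves an inequality about runs. Section III
contains the results on state transfer (Theorems \ref{main} and \ref{causal})
and their dual for state estimation. Section IV computes the growth rate of the
mean transfer time and applies it to actuator placement. Section V lists the
cases left open.

\section{Preliminaries}
We begin with the quantity to be computed.

\begin{definition}
A controller has \emph{look-ahead} $h\ge0$ if $u(t)$ is a function of $t$, the
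initial state $x_0$, the target $x_f$ and $\sigma(0),\dots,\sigma(t+h)$. The
\emph{optimal probability of an arbitrary state transfer} is
\[
P_h(T):=\min_{x_0,x_f}\ \max_u\ \Pr\{x(T)=x_f\},
\]
where $u$ ranges over the controllers with look-ahead $h$.
\end{definition}

The case $h=0$ is ordinary causal control: knowing $\sigma(t)$ at time $t$ is
no advantage, because a lost input has no effect. Randomization and the values
$\sigma(s)$ with $s\ge T$ do not increase the maximum, since we can condition
on them.

For fixed $x_0,x_f$, a controller is therefore a finite list $\bar u$ of
vectors, one for each $t<T$ and each prefix of $\sigma$ of length
$\min(t+h+1,T)$. It succeeds on a set $\mathcal S\subseteq\{0,1\}^T$ if
\[
\sum_{t<T}\sigma(t)A^{T-1-t}Bu(t)=x_f-A^Tx_0\quad(\sigma\in\mathcal S).
\]
Write these equations as $M\bar u=J(x_f-A^Tx_0)$, where $J$ is a stack of
identity matrices. Call $\mathcal S$ \emph{attainable} if they are solvable for
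all $x_0,x_f$, that is, if
\begin{equation}\label{rank}
\operatorname{rank}M=\operatorname{rank}[\,M\ \ J\,].
\end{equation}

\begin{proposition}\label{attain}
$P_h(T)$ is the largest probability of an attainable set. It is the optimal
probability for the particular pair $x_0,x_f$ whenever $x_f-A^Tx_0$ lies
outside a certain finite union of proper subspaces.
\end{proposition}
\begin{proof}
Every attainable set can be used for every $x_0,x_f$. For each of the finitely
many other sets, the vectors $x_f-A^Tx_0$ for which the equations are solvable
form a proper subspace. Outside these subspaces, the success set of every
controller is attainable.
\end{proof}

\begin{definition}
The pair $(A,B)$ is \emph{generic} if $A$ is nonsingular and, for all $T$, $h$
and $\mathcal S$, both ranks in \eqref{rank} take their largest values among
pairs of the same size.
\end{definition}

The nongeneric pairs lie in the zero sets of countably many nonzero polynomials
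with integer coefficients. Hence almost every real or complex pair is generic,
and so is every pair with algebraically independent entries. The next condition
can be checked directly.

\begin{definition}
The pair $(A,B)$ is \emph{separated} if there is a basis in which
$A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is nonsingular, each set $I$
of $m$ rows of $B$ forms a nonsingular matrix $B_I$, and
\[
|\lambda_i|>(3\gamma+2)^2|\lambda_{i+1}|\quad(1\le i<n),
\]
where $\gamma:=\max_I\|BB_I^{-1}\|_\infty$.
\end{definition}

For a controllable single input pair with $A$ diagonal, we can scale the
coordinates so that all entries of $B$ equal $1$. Then $\gamma=1$, and the
required ratio is $25$ in every dimension.

\begin{assum}\label{ass}
The pair $(A,B)$ is generic or separated.
\end{assum}

\begin{proposition}\label{transfer}
There is a separated pair which has the same attainable sets as every generic
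pair.
\end{proposition}
\begin{proof}
By \eqref{rank}, all generic pairs have the same attainable sets. Simple
eigenvalues and their eigenvectors can be chosen continuously near a given
matrix, so the separated pairs form a nonempty open set. This set contains a
generic pair.
\end{proof}

Consequently, it suffices to prove formulas for $P_h(T)$ for separated pairs.
The same holds for the statement that a given signal has a controllability
matrix of full row rank, which is the case $|\mathcal S|=1$.

We next describe the signals that appear in the answer.

\begin{definition}
An \emph{$(r,h)$-run} consists of $r$ successive arrivals $t_1<\dots<t_r$ such
that every dropout between $t_1$ and $t_r$ occurs no later than $t_1+h$. We
write $Q_{r,h}(T)$ for the probability of an $(r,h)$-run with
$0\le t_1$ and $t_r<T$.
\end{definition}

Runs are detected by a counter. Let the \emph{window} $\omega_s$ be the word
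$\sigma(s-h)\cdots\sigma(s-1)$, and let $|\omega_s|$ be its number of ones. Put
\begin{equation}\label{counter}
N_{s+1}=\begin{cases}N_s+1,&\sigma(s)=1,\\ |\omega_s|,&\sigma(s)=0.\end{cases}
\end{equation}
Start with $N_0=0$ and the window $0^h$. Then $N_s$ is the number of arrivals
in $[d-h,s)$, where $d$ is the last dropout before $s$; if there is none,
$N_s=s$. Thus the counter reaches $r$ by time $T$ exactly when there is an
$(r,h)$-run in $[0,T)$.

Let $G_t(c,\omega)$ be the probability that the counter, started with value $c$
and window $\omega$, is at least $r$ at one of the times $0,\dots,t$. It is
nondecreasing in $c$, and $Q_{r,h}(T)=G_T(0,0^h)$. Write $\omega0$ and
$\omega1$ for the two possible next windows. For $c<r$ and $t\ge1$,
\begin{equation}\label{G}
G_t(c,\omega)=pG_{t-1}(c+1,\omega1)+qG_{t-1}(|\omega|,\omega0).
\end{equation}
The following lemma says that nothing is gained by freezing the counter for one
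step.

\begin{lemma}\label{pause}
For $c<r$ and $t\ge1$,
\[
pG_{t-1}(c,\omega1)+qG_{t-1}(c,\omega0)\le G_t(c,\omega).
\]
\end{lemma}
\begin{proof}
Run two counters from $(c,\omega)$ on the same word of length $t$. The counter
$N$ follows \eqref{counter}. The counter $N'$ has $N'_1=c$ and follows
\eqref{counter} afterwards. The two sides of the inequality are the
probabilities that $N'$ and $N$ reach $r$. Put $\ell=r-c$.

Suppose that $N'$ reaches $r$ and $N$ does not. The counters agree after any
dropout at a positive time, so $N'$ reaches $r$ before such a dropout. Hence
$\sigma(1)=\dots=\sigma(\ell)=1$. Also $\sigma(0)=0$, since otherwise $N$ would
reach $r$. The word therefore has the form $01^\ell\eta$.

Map it to $1^\ell0\eta$. This map is injective and preserves probability, and
$N$ reaches $r$ on the new word. It remains to show that $N'$ does not. On the
new word, $N'_s<r$ for $s\le\ell$, and $N'_{\ell+1}\le|\omega|+\ell$. The last
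number is the value of $N_{\ell+1}$ on the old word. The two words differ only
at positions $0$ and $\ell$. For $s\ge\ell+1$, a window containing position $0$
also contains position $\ell$, so $|\omega_s|$ is no larger on the new word
than on the old one. By induction on $s\ge\ell+1$, the value $N'_s$ on the new
word is at most $N_s$ on the old word, which is less than $r$.
\end{proof}

\section{State transfer and state estimation with limited information}
\subsection{State transfer with finite look-ahead}
In Lemmas \ref{key}--\ref{game}, the pair $(A,B)$ is separated and written in
the corresponding basis. Fix $R>3\gamma+2$ such that
$|\lambda_i|\ge R^2|\lambda_{i+1}|$ for $i<n$. By the definition of $\gamma$,
\begin{equation}\label{gamma}
\|Bu\|_\infty\le\gamma\max_{i\in I}|(Bu)_i|\quad\text{if }|I|\ge m.
\end{equation}

We measure progress towards the origin by the number of fast modes that have
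been suppressed. Following a dominant coordinate in this way is a familiar
device from Newton polygons and invariant cones.

\begin{definition}
For $x\ne0$, let $j$ be the least index maximizing $|\lambda_j|^{1/2}|x_j|$.
The \emph{depth} of $x$ is $\kappa(x):=j-1$. We put $\kappa(0):=n$.
\end{definition}

For $x\neq0$ and $j=\kappa(x)+1$, the definition gives
\begin{align}
|x_i|&\le |x_j|/R &&(i<j),\label{left}\\
|(Ax)_i|&\le |(Ax)_j|/R &&(i>j).\label{right}
\end{align}
By \eqref{right}, $\kappa(Ax)\le\kappa(x)$. If the first $f$ entries of $x$
vanish, then $\kappa(x)\ge f$. Finally, \eqref{gamma} and \eqref{left} imply
\begin{equation}\label{Bu}
\kappa(Bu)<m\quad(u\ne0).
\end{equation}

The next lemma is the main estimate. Take $f=0$ and $d=0$ on a first reading.
It then says that if an arrival increases the depth, the increase plus the
depth that would survive a dropout is at most $m$.

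\begin{lemma}\label{key}
Let $x\ne0$, $k=\kappa(x)$, $a=\kappa(Ax)$ and $0\le f\le a$. Let $d$ be a
vector with $d=0$ or $\kappa(d)<f$. If $z=Ax+Ad+Bu$ has depth $l>k$, then
\[
(a-f)+(l-k)\le m.
\]
\end{lemma}
\begin{proof}
Suppose the conclusion fails. Since $f\le a\le k<l$, the set
\[
I=\{f+1,\dots,a\}\cup\{k+2,\dots,l\}
\]
has at least $m$ elements. Define
\[
D=\max_{i\le f}|(Ad)_i|,\qquad Y=\max_{a<i\le k+1}|(Ax)_i|,
\]
and $Z=|z_{l+1}|$, with $D=0$ if $f=0$ and $Z=0$ if $z=0$. Put $S=D+Y+Z>0$ and
$U=\|Bu\|_\infty$. By \eqref{left} and \eqref{right},
\begin{align*}
|(Ad)_i|&\le D/R&&(i>f),\\
|(Ax)_i|&\le Y/R&&(i\le a\text{ or }i>k+1),\\
|z_i|&\le Z/R&&(i\le l).
\end{align*}
All three bounds hold on $I$, so \eqref{gamma} gives $U\le\gamma S/R$. Now read
the identity $z=Ax+Ad+Bu$ at the indices where $D$, $Y$ and $Z$ are attained:
\begin{align*}
D&\le U+(Y+Z)/R,\\
Y&\le U+(D+Z)/R,\\
Z&\le U+(D+Y)/R.
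\end{align*}
The first inequality is trivial if $f=0$, and the third if $z=0$. Adding them
gives $S\le(3\gamma+2)S/R<S$, a contradiction.
\end{proof}

In particular, for all $x$ and $u$,
\begin{equation}\label{step}
\kappa(Ax+Bu)\le\kappa(x)+m.
\end{equation}

\begin{lemma}\label{span}
Let $i_1>\dots>i_w\ge0$ and $F=[\,A^{i_1}B\ \cdots\ A^{i_w}B\,]$.
\begin{enumerate}
\item $\kappa(Fv)<mw$ for every $v\ne0$.
\item If $mw\le n$, the first $mw$ rows of $F$ are independent.
\item If $mw\ge n$, then $F$ has rank $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $v=(v_1,\dots,v_w)$, and let $v_j$ be its first nonzero block. The vector
$Fv$ is obtained from $Bv_j$ by some steps $x\mapsto Ax$ and $w-j$ steps
$x\mapsto Ax+Bu$. By \eqref{step},
\begin{equation}\label{horner}
\kappa(Fv)\le\kappa(Bv_j)+m(w-j).
\end{equation}
Together with \eqref{Bu}, this proves 1). If $mw\le n$, the first $mw$ entries
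of $Fv$ therefore cannot all vanish, which proves 2).

For 3), we may assume $w=\lceil n/m\rceil$. Put $e=n-m(w-1)$, and restrict
$v_1$ by requiring the entries $e+1,\dots,m$ of $Bv_1$ to vanish. The admissible
$v$ form a space of dimension $n$. If $v_1\ne0$, then $\kappa(Bv_1)<e$ by
\eqref{Bu}, and \eqref{horner} gives $\kappa(Fv)<n$. If $v_1=0$ and $v\ne0$, it
gives $\kappa(Fv)<m(w-1)<n$. Thus $F$ is injective on this space.
\end{proof}

Now fix a controller with look-ahead $h$, and take $x_0=(1,0,\dots,0)^\top$ and
$x_f=0$. A prefix $\nu=\sigma(0)\cdots\sigma(s-1)$ determines the inputs $u(t)$
with $t<s-h$. Keep these inputs, and let the inputs with $s-h\le t<s$ vary
freely. The resulting values of $x(s)$ form an affine space $X(\nu)$. Put
\[
k(\nu):=\max_{x\in X(\nu)}\kappa(x),\qquad w(\nu):=|\omega_s|,
\]
where the initial window is $0^h$. The empty prefix has $k=0$. If the
controller succeeds on $\sigma\in\{0,1\}^T$, then $k(\sigma)=n$.

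\begin{lemma}\label{game}
Let $\nu$ have length less than $T$, and suppose that $k=k(\nu)<n$. Put
$f=mw(\nu)$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] $k(\nu0)\le k$ and $k(\nu1)\le k$.
\item[(b)] For some integer $j$ with $0\le j\le\min(m-1,k-f)$,
\[
k(\nu0)\le f+j,\qquad k(\nu1)\le k+m-j.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The directions of $X(\nu)$ form the image of a matrix $F$ as in Lemma
\ref{span}, with $w(\nu)$ blocks. Since $0\notin X(\nu)$, part 3) gives $f<n$.
By part 2), some point of $X(\nu)$ has its first $f$ entries equal to zero, and
then so does its image under $A$. Choose $x\in X(\nu)$ maximizing
$a=\kappa(Ax)$. Then
\[
f\le a\le\kappa(x)\le k.
\]

By construction, $X(\nu0)\subseteq AX(\nu)$ and
$X(\nu1)\subseteq AX(\nu)+\operatorname{im}B$. The first inclusion gives
$k(\nu0)\le a$, so (a) holds if $k(\nu1)\le k$.

Otherwise, take $z\in X(\nu1)$ of depth $k(\nu1)>k$. We can write $z=Ax+Ad+Bu$
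with $d\in\operatorname{im}F$. By part 1) of Lemma \ref{span}, either $d=0$ or
$\kappa(d)<f$. Lemma \ref{key} and $\kappa(x)\le k$ now give
\[
(a-f)+(k(\nu1)-k)\le m.
\]
This is (b) with $j=a-f$.
\end{proof}

To attain the resulting bound, the controller plans as if every packet it
cannot yet see will arrive.

\begin{definition}
The \emph{optimistic deadbeat law} is the following. At an arrival time $t$,
list the times $t=s_1<s_2<\cdots$ which are not known to be dropouts. Find the
least $i\ge0$ such that inputs at $s_1,\dots,s_i$ can bring the state to zero.
Apply the first of these inputs, or zero if $i=0$.
\end{definition}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, for all $h$ and $T$,
\begin{equation}\label{sandwich}
Q_{\lceil n/m\rceil,h}(T)\le P_h(T)\le Q_{\lfloor n/m\rfloor,h}(T).
\end{equation}
If $n=rm$, then $P_h(T)=Q_{r,h}(T)$, and the optimistic deadbeat law, applied
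to $x(t)-A^{t-T}x_f$, attains this value. In that case the law is a linear
feedback whose gain depends only on $\sigma(t+1),\dots,\sigma(t+h)$.
\end{theorem}
\begin{proof}
We first prove the lower bound. Subtracting the free trajectory $A^{t-T}x_f$
reduces the problem to $x_f=0$. Put $r=\lceil n/m\rceil$. By part 3) of Lemma
\ref{span} and Proposition \ref{transfer}, the number $i$ in the optimistic law
is always at most $r$.

Let $t_1<\dots<t_r$ be an $(r,h)$-run. At time $t_j$, every remaining dropout
within the run is visible, so the list of the controller begins with
$t_j,\dots,t_r$. The remainder of each plan is thus still available at the next
arrival. Hence $i$ decreases at each arrival of the run until the state is
zero, and the state then stays at zero. This proves the lower bound.

If $n=rm$, the plan using $s_1,\dots,s_r$ is unique. Its first input is
$Kx(t)$, where $K$ consists of the first $m$ rows of
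\begin{equation}\label{gain}
-[\,A^{s_r-s_1}B\ \cdots\ A^{s_r-s_{r-1}}B\ \ B\,]^{-1}A^{s_r-t+1}.
\end{equation}
This matrix depends only on $\sigma(t+1),\dots,\sigma(t+h)$.

For the upper bound, we may assume that the pair is separated. Put
$r=\lfloor n/m\rfloor$, fix a controller as before Lemma \ref{game}, and let
$c(\nu)=\lfloor k(\nu)/m\rfloor$. Let $H(\nu)$ be the probability of success
given the prefix $\nu$ of length $s$. We show by backward induction that
\begin{equation}\label{H}
H(\nu)\le G_{T-s}(c(\nu),\omega_s).
\end{equation}
If $c(\nu)\ge r$, the right side is $1$. If $c(\nu)<r$ and $s=T$, the left side
is $0$. In the remaining case, $H(\nu)=pH(\nu1)+qH(\nu0)$ and Lemma \ref{game}
applies. In case (a), both $c(\nu0)$ and $c(\nu1)$ are at most $c(\nu)$, and
\eqref{H} follows from Lemma \ref{pause}. In case (b),
$c(\nu0)\le|\omega_s|$ and $c(\nu1)\le c(\nu)+1$, and \eqref{H} follows from
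\eqref{G}. For the empty prefix, \eqref{H} is the required bound.
\end{proof}

\begin{remark}
The upper bound concerns probabilities. It does not say that a run is necessary
for success. A causal controller can succeed on any one signal with
$\lceil n/m\rceil$ arrivals by guessing that signal in advance.
\end{remark}

\begin{remark}
For $m=1$ and $h\ge T-1$, Theorem \ref{main} gives \eqref{binom}. That formula
is stated in \cite{dilip} for nonzero eigenvalues of distinct moduli, but this
condition alone is not sufficient. For $A=\operatorname{diag}(1,2,-3)$ we have
$A^3=7A-6I$, so $B$, $AB$ and $A^3B$ are dependent.
\end{remark}

When $m$ does not divide $n$, a plan has spare degrees of freedom. They can be
used to keep part of the progress after a dropout. For causal controllers, the
optimal use is given by a scalar recursion. Put $V_t(n)=1$ for all $t$. For
$0\le k<n$, put $V_0(k)=0$ and
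\begin{multline}\label{V}
V_{t+1}(k)=\max_{0\le j\le\min(k,m-1)}\bigl\{qV_t(j)\\
+pV_t\bigl(\min(n,k+m-j)\bigr)\bigr\}.
\end{multline}

\begin{theorem}\label{causal}
Under Assumption \ref{ass}, $P_0(T)=V_T(0)$ for all $1\le m\le n$ and all $T$.
\end{theorem}
\begin{proof}
We may assume that the pair is separated. By induction, $V_t(k)$ is
nondecreasing in both $t$ and $k$. With $H$ as above, backward induction gives
$H(\nu)\le V_{T-s}(k(\nu))$. Indeed, $f=0$ in Lemma \ref{game}, case (a) is
covered by monotonicity in $t$, and case (b) by \eqref{V}. Hence
$P_0(T)\le V_T(0)$.

For the converse, we construct subspaces $\mathcal U_{t,k}$ with three
properties:
\begin{itemize}
\item $\dim\mathcal U_{t,k}\ge n-k$;
\item every vector in $\mathcal U_{t,k}$ has depth at least $k$;
\item from each such vector, a causal controller reaches zero in $t$ steps with
probability at least $V_t(k)$.
\end{itemize}
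If $t=0$ or $k=n$, take the vectors whose first $k$ entries vanish. To
construct $\mathcal U_{t+1,k}$ for $k<n$, let $j$ attain the maximum in
\eqref{V}, and put
\[
l=\min(n,k+m-j),\qquad k'=l-m+j.
\]
Then $l\ge m$, $k'\le k$ and $k'<l$. Define
\[
\mathcal U'=A^{-1}\bigl(\mathcal U_{t,j}\cap
(\mathcal U_{t,l}+\operatorname{im}B)\bigr).
\]
By \eqref{Bu}, the sum is direct, so $\dim\mathcal U'\ge n-k'$.

From $x\in\mathcal U'$, send an input $u$ such that
$z=Ax+Bu\in\mathcal U_{t,l}$. If the packet is lost, the next state lies in
$\mathcal U_{t,j}$. The probability of success is therefore at least
$V_{t+1}(k)$.

Every $x\in\mathcal U'$ has depth at least $k'$. Otherwise $x\neq0$ and
$\kappa(z)\ge l>\kappa(x)$, so Lemma \ref{key} with $f=0$ gives
$j+l-\kappa(x)\le m$, contradicting $\kappa(x)<k'$. Let $\mathcal U_{t+1,k}$
consist of the vectors in $\mathcal U'$ whose entries $k'+1,\dots,k$ vanish. It
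has all three properties.

Finally, $\mathcal U_{T,0}=\mathbb C^n$. Subtracting a free trajectory again
handles a nonzero target.
\end{proof}

\begin{example}
Let $n=3$, $m=2$ and $T=3$. Two arrivals in a row have probability $p^2(1+q)$,
whereas \eqref{V} gives $P_0(3)=p^2(1+2q)$. To reach zero, the first packet
places the state on the line
$\operatorname{im}(A^{-1}B)\cap\operatorname{im}(A^{-2}B)$. Either of the next
two packets can then complete the transfer.
\end{example}

The following example shows that some condition on $(A,B)$ is needed.

\begin{example}
Let $A$ be a cyclic permutation matrix and $B$ a coordinate vector. Each
arrival can cancel one component of the state without disturbing the others. It
suffices to have an arrival in each residue class modulo $n$, so
$P_0(nL)\ge(1-q^L)^n$. For fixed $p$, a horizon of order $n\log n$ is enough.
\end{example}

On the other hand, an exponential obstruction persists for every nonsingular
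single input system in which any $n$ arrivals give a nonsingular Gramian. This
includes all real controllable pairs with positive eigenvalues, such as chains
of integrators, because a nonzero real exponential polynomial with $n$
coefficients has at most $n-1$ real zeros \cite[Part V, Problem 75]{ps}.

\begin{proposition}
Let $m=1$ and $n\ge2$. Suppose that $A$ is nonsingular and that any $n$ of the
vectors $A^tB$, $t\ge0$, are independent. Then, for
$h\le\lfloor n/2\rfloor$,
\[
P_h(T)\le T\,p^{\lfloor n/2\rfloor-h}.
\]
\end{proposition}
\begin{proof}
Put $k=\lfloor n/2\rfloor$ and $x_f=0$. Choose $x_0$ so that $A^Tx_0$ is not a
combination of fewer than $n$ of the vectors $B,\dots,A^{T-1}B$. A successful
trajectory then receives at least $n$ nonzero inputs. If $t$ is the time of the
$k$th from last, then $A^{T-t}x(t)$ is a combination, with nonzero
coefficients, of exactly $k$ vectors $A^{T-1-s}B$, and these $k$ times $s\ge t$
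are all arrivals.

Fix $t$. Since $2k\le n$, such a representation is unique if it exists. Its $k$
times are thus determined by $x(t)$, and hence by
$\sigma(0),\dots,\sigma(t+h-1)$. At least $k-h$ of them are later than $t+h-1$.
They are all arrivals with conditional probability at most $p^{k-h}$. Summing
over $t<T$ completes the proof.
\end{proof}

\subsection{State estimation with a finite loss history}
Let $x(t+1)=Ax(t)$, and suppose that the output $y(t)=Cx(t)\in\mathbb C^m$ is
received only when $\sigma(t)=1$. Consider an observer
\[
\hat x(t+1)=A\hat x(t)+\sigma(t)L_t\bigl(y(t)-C\hat x(t)\bigr),
\]
where $L_t$ depends only on $t$ and $\sigma(t-h),\dots,\sigma(t)$. Values of
$\sigma$ at negative times are fixed in advance. Gains selected by a finite
history of losses were proposed by Smith and Seiler \cite{smith}. Call the
observer \emph{exact at time $T$} on a signal if $\hat x(T)=x(T)$ for every
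initial error.

\begin{theorem}
Suppose that $(A^*,C^*)$ satisfies Assumption \ref{ass} and $n=rm$. The largest
probability that such an observer is exact at time $T$ is $Q_{r,h}(T)$. One
table of at most $2^h$ gains attains it for all $T$.
\end{theorem}
\begin{proof}
The observer is exact if and only if
\[
\bigl(A^*-\sigma(0)C^*L_0^*\bigr)\cdots
\bigl(A^*-\sigma(T-1)C^*L_{T-1}^*\bigr)=0.
\]
This product is the closed loop transition matrix of $(A^*,C^*)$ for the
reversed signal $\tilde\sigma(t)=\sigma(T-1-t)$ and the feedback gain
$-L_{T-1-t}^*$. The reversed signal has the same distribution, and the feedback
has look-ahead $h$. Theorem \ref{main} gives the upper bound. The gains
$L=-K^*$ from \eqref{gain} attain it.
\end{proof}

By Lemma \ref{span} and Proposition \ref{transfer}, an estimator using the
whole history recovers the state after any $r$ arrivals. The past is available
to an estimator, while the future is usually unavailable to a controller. The
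two Gramian tests are algebraically dual, but only the one for estimation can
always be realized causally.

\section{Mean transfer time as a measure for actuator placement}
Let $\tau$ be the first time at which $x(t)=0$. For a given $x_0$, let $\tau_h$
be the infimum of $\mathbb E\tau$ over controllers with look-ahead $h$.
Conditioning on the number of arrivals in the next $h$ steps shows that an
$(r,h)$-run starts at a given time with probability
\begin{equation}\label{pi}
\pi_{r,h}=\sum_{i=0}^h\binom hi p^iq^{h-i}\,p^{\max(r-i,1)}.
\end{equation}
In particular,
\[
\pi_{r,h}=p^r(2-p)^h\qquad(h<r).
\]
In this range, each step of look-ahead multiplies $\pi_{r,h}$ by exactly $2-p$.
Write
\[
\mathrm{KL}(\theta)=\theta\ln\frac\theta p+(1-\theta)\ln\frac{1-\theta}q.
\]

\begin{theorem}\label{time}
Suppose that Assumption \ref{ass} holds, and put $r=\lfloor n/m\rfloor$. For
almost every $x_0$,
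\begin{equation}\label{mean}
\frac1{2\pi_{r,h}}\le\tau_h\le\frac{h+r+1}{p\,\pi_{r,h}},
\end{equation}
and $\tau_0=(p^{-r}-1)/q$ if $n=rm$. Along any sequence of such systems and
initial states with $p$ fixed, $r\to\infty$ and $h/r\to\alpha<\infty$, the
quantity $r^{-1}\ln\tau_h$ tends to
\[
\begin{cases}
\ln(1/p)-\alpha\ln(2-p),&0\le\alpha\le2-p,\\
\alpha\,\mathrm{KL}(1/\alpha),&2-p\le\alpha\le1/p,\\
0,&\alpha\ge1/p.
\end{cases}
\]
This limit is positive exactly when $\alpha<1/p$.
\end{theorem}
\begin{proof}
Since $A$ is nonsingular, almost every $x_0$ avoids the exceptions in
Proposition \ref{attain} for all $T$ and $h$. A controller can hold the state
at zero once it is there. Hence
\[
\Pr\{\tau\le T\}\le P_h(T)\le Q_{r,h}(T)\le T\pi_{r,h}.
\]
It follows that
$\mathbb E\tau\ge\sum_{T\ge0}\max(1-T\pi_{r,h},0)\ge1/(2\pi_{r,h})$.

For the upper bound, divide time into blocks of length $h+r+1$. Independently,
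each block begins with an $(r+1,h)$-run with probability
$\pi_{r+1,h}\ge p\,\pi_{r,h}$, and such a run ends within the block. The
optimistic law reaches zero by the end of the first such block. This proves
\eqref{mean}.

If $n=rm$, the optimistic law is optimal for all horizons at once. Thus
$\tau_0$ is the mean waiting time for $r$ arrivals in a row, which is
$(p^{-r}-1)/q$ \cite[Section XIII.7]{feller}.

Finally, \eqref{pi} has $h+1$ terms. By Stirling's formula and \eqref{mean},
$r^{-1}\ln\tau_h$ tends to
\[
\min_{0\le\theta\le1}\bigl\{\alpha\,\mathrm{KL}(\theta)
+\max(1-\alpha\theta,0)\ln(1/p)\bigr\}.
\]
The function in braces is convex. We have $\mathrm{KL}'(p)=0$ and
$\mathrm{KL}'(1/(2-p))=\ln(1/p)$. So in the three stated ranges, the minimum is
attained at $\theta=1/(2-p)$, $1/\alpha$ and $p$, respectively. It is zero only
if both terms vanish, which requires $\alpha p\ge1$.
\end{proof}

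If the whole signal is known, the least mean time for almost every $x_0$ is
$\lceil n/m\rceil/p$, the mean wait for $\lceil n/m\rceil$ arrivals. For
$n=20$, $m=1$ and $p=1/2$, this is $40$ steps. The best causal controller needs
$2^{21}-2$ steps on average, which is more than two million.

For large $n$, full knowledge therefore ranks groups of actuators by $mp$,
whereas causal control ranks them by $p^{1/m}$. The two rankings can differ.

\begin{example}
Let $n=20$, and consider two placements satisfying Assumption \ref{ass}. The
first has one actuator on a link with $p=0.9$. The second has two actuators
sharing a link with $p=0.6$. With full knowledge of $\sigma$, the mean times
are about $22.2$ and $16.7$, so the second placement is better. With causal
control they are about $72.3$ and $411.0$, so the first is better.
\end{example}

\section{Conclusion and future work}
For generic and for separated systems, we determined the optimal probability of
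exact state transfer in two settings: for every look-ahead when $m$ divides
$n$, and for every $m$ when there is no look-ahead. We also found the
exponential rate of the mean transfer time for all $m$. It vanishes exactly
when the look-ahead is asymptotically at least $n/(mp)$.

When $m$ does not divide $n$ and $h>0$, we have only the bounds
\eqref{sandwich}, and a general exact formula remains open. It would also be of
interest to find the optimal causal probability for nongeneric plants such as
chains of integrators. Finally, Lemma \ref{game} makes no use of the
distribution of $\sigma$, so it is available for the study of Markovian
dropouts and of the automaton constraints in \cite{jkh}.

\end{document}
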